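\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\Err}{\mathrm{Err}_{\delta}}

\begin{document}

\title{Sharp Limits of Partial Support Recovery and Estimation in Adaptive Compressive Sensing of Tree-Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soni and Haupt showed that adaptive sensing with energy $R$ recovers the support of a $k$-tree-sparse vector in $\mathbb{R}^p$, and estimates the vector with squared error $O(k^2/R)$, once its smallest nonzero amplitude $\mu$ satisfies $\mu^2R\gtrsim k\log k$. Their converse requires only $\mu^2R\gtrsim k$, and one might expect the logarithm to disappear when exact recovery is not demanded. We determine, with sharp constants, how much of it remains. First, finding any fixed fraction of the support requires $\mu^2R$ of order $k\log\min\{k,\log(p/k)\}$. In deep trees, the full $\log k$ is therefore needed to find even one percent of the support. In binary trees of moderate depth, the recoverable fraction is asymptotically $\min\{1,\mu^2R/(2k\log\log(p/k))\}$. Next, for binary trees with $\log p=k^{o(1)}$, the minimax squared error is asymptotically $k^2/(R-R^*)$ above the threshold $R^*=2k\mu^{-2}\log\min\{k,p/k\}$, and is polynomially larger below it. Both thresholds are halved for nonnegative signals, but only if test vectors may combine several atoms. The lower bounds allow any number of adaptive linear measurements, and they are attained with $O(k)$ measurements.
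\end{abstract}

\section{Introduction}
Compressive sensing aims to infer a sparse vector $\alpha\in\mathbb{R}^p$ from a few noisy projections
\begin{equation}\label{eqn:model}
y_i=\phi_i^T\alpha+w_i,\qquad i=1,\dots,m,
\end{equation}
where the $w_i$ are iid $\mathcal{N}(0,1)$. The precision of the measurements is limited by an energy budget
\begin{equation}\label{eqn:budget}
\textstyle\sum_i\|\phi_i\|_2^2\le R.
\end{equation}
A procedure is \emph{adaptive} if each test vector $\phi_i$ may depend on earlier observations and on internal randomness. We allow any finite $m$, and require \eqref{eqn:budget} for every sequence of observations. Signals $x=D\alpha$ in a dictionary $D$ with orthonormal columns, fixed or learned, reduce to this model on replacing $\phi_i$ by $D^T\phi_i$.

Adaptivity is especially useful when the support $\cS$ of $\alpha$ is structured. Index the coordinates by the nodes of a complete $d$-ary tree $\cT$, and call $\alpha$ \emph{$k$-tree-sparse} if $\cS$ is a connected set of $k$ nodes containing the root \cite{Baraniuk}. Let $\mu$ be a lower bound on the nonzero amplitudes. Soni and Haupt \cite{SH11} analyzed a top-down procedure that measures the children of a node only if the node appears significant. They proved that it recovers $\cS$ with high probability from $dk+1$ measurements when
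\begin{equation}\label{eqn:SH}
\mu^2R\ge Ck\log k .
\end{equation}
Under the same condition, their Corollary~1 gives squared error $O(k^2/R)$, the order achieved by an oracle that knows $\cS$. They later showed that exact recovery requires $\mu^2R\gtrsim k$ \cite{SH14}. To our knowledge this is the strongest published converse for adaptive sensing of this class.

The logarithm in \eqref{eqn:SH} comes from asking that every test be correct. There are two reasons to think it unnecessary if one wants only most of the support, or only a good estimate. For unstructured signals, exact recovery costs a factor $\log k$ \cite{Castro,Malloy}, while distilled sensing finds almost all of the support as soon as $\mu^2R/p\to\infty$, however slowly \cite{DS}. Also, a single path can be followed down a tree with noisy tests at constant cost per node, by backtracking \cite{Feige}.

In this paper we show that tree-sparse signals behave differently. Our first result gives the fraction of the support that can be found with a given budget. Each node found costs the logarithm of the \emph{depth} available to the signal. Thus the necessary condition of \cite{SH14} can be raised by an unbounded factor, even for a far easier task. Our second result gives the minimax estimation error. It shows that the $\log k$ in the corollary of \cite{SH11} can be replaced by $\log\min\{k,p/k\}$ and by nothing of smaller order.

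The closest analogue of the second result is due to Ndaoud \cite{Ndaoud}, who found the amplitude at which oracle estimation becomes possible in the non-adaptive, unstructured Gaussian sequence model. Adaptive estimation of unstructured vectors is studied in \cite{ACD,Wei}. Our converses use the familiar step of comparing two signals that differ in one place and bounding their divergence by the energy spent there \cite{Castro,CT}. What is new is the choice of signals. We graft a whole subtree onto a random support, in such a way that the place of the graft cannot be recognized afterwards. The construction draws on size-biased branching processes \cite{LPP} and on the counting of fringe subtrees \cite{Aldous}.

Section~\ref{sec:partial} describes a search procedure and states our results on partial recovery. Section~\ref{sec:est} treats estimation, and Section~\ref{sec:disc} discusses what remains open. All proofs are in Section~\ref{sec:proof}.

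\section{Partial Recovery of Tree-Sparse Supports}\label{sec:partial}
Let $\cX^{\pm}$ be the set of $k$-tree-sparse vectors with $|\alpha_i|\ge\mu$ on $\cS$, and let $\cX^+$ consist of its nonnegative members. We treat both classes at once by putting $\rho=1$ for $\cX^\pm$ and $\rho=d/(d-1)$ for $\cX^+$. Define
\begin{equation}
\lambda=\frac{\rho\mu^2R}{2(d-1)k},\qquad \Lambda=\log\frac pk .
\end{equation}
Throughout, $d\ge2$ is fixed, $k\to\infty$ and $p/k\to\infty$, while $\mu$ and $R$ may vary with $k$. Logarithms are natural, and constants may depend on $d$. The \emph{boundary} of a rooted subtree is the set of nodes outside it whose parents are inside it. The \emph{$K$-prefix} is the set of the first $K$ nodes of $\cT$ in breadth-first order.

Our search modifies that of \cite{SH11} in two ways. It takes a second, stronger look before rejecting a node, and for nonnegative signals this look also covers the levels below the node. The parameters are $\epsilon\in(0,1/4)$, $\kappa\in(0,1]$ and $t>0$. Let $h$ be the least integer with $\rho_h:=\sum_{j=0}^hd^{-j}\ge\rho/(1+\epsilon)$, so that $h=0$ for $\cX^\pm$. Let $g_v$ have entry $d^{-j}$ at each node $j$ levels below $v$, for $0\le j\le h$, and be zero elsewhere. (Level-weighted sums were used to detect paths in \cite{Maze}.)

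Start with $V$ equal to the $\lceil\epsilon k\rceil$-prefix, and place its boundary in a queue. Remove a node $v$ from the queue and test it as follows.
\begin{enumerate}
\item Measure with $\phi=\sqrt{\epsilon t}\,e_v/\mu$, where $e_v$ is the coordinate vector. Accept if $|y|\ge\sqrt{\epsilon t}/2$.
\item Otherwise measure with $\phi=(1+\epsilon)\sqrt{2t}\,g_v/(\rho_h\mu)$. Accept if $|y|\ge\epsilon\sqrt{2t}$, and reject if not.
\end{enumerate}
An accepted node joins $V$, and its children join the queue. Stop when the queue is empty, when $|V|\ge(\kappa+3\epsilon)k$, or when at least $\epsilon k$ nodes have been accepted at step~2.

To compare this search with all other methods, let
\[
\Rec=\sup\ \inf_{\alpha}\ \E_\alpha|\hS\cap\cS|/k ,
\]
where the infimum is over the signal class and the supremum is over adaptive procedures that output a set $\hS$ of at most $k$ nodes.

\begin{theorem}\label{thm:partial}
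Suppose that $\Lambda\le k^{1/4}$ and $\lambda/\log\Lambda\to\theta\in[0,\infty]$. Then, for each of $\cX^\pm$ and $\cX^+$,
\[
\Rec\to\min\{1,\theta\}.
\]
The search approaches this limit with at most $4dk$ measurements. No procedure does better, even if all nonzero amplitudes are known to equal $\mu$.
\end{theorem}

In terms of energy, a fraction $\theta<1$ of the support costs
\[
(1+o(1))\,\theta\,\frac{2(d-1)k}{\rho\mu^2}\log\log\frac pk .
\]
The intuition is as follows. Backtracking works on a single path because a dead end signals a mistake. If the support is a nearly critical branching process, true dead ends are everywhere, and a missed branch looks like one of them. A typical node lies below $\Lambda^{1-o(1)}$ places where such a miss can occur, so each of them must be tested with error probability about $1/\Lambda$.

The theorem also determines the order of the threshold at every depth.

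\begin{corollary}\label{cor:depth}
Let $T=\log\min\{k,\Lambda\}$. With no upper bound on $p$,
\[
\min\{1,\lambda/T\}-o(1)\le\Rec\le4\lambda/T+o(1).
\]
\end{corollary}

Condition \eqref{eqn:SH} does not involve $p$. By Corollary~\ref{cor:depth}, any condition with this feature must contain the factor $\log k$, even if it promises only one percent of the support.

\section{Estimation of Tree-Sparse Signals}\label{sec:est}
Estimation can be harder than partial recovery, since a few missed nodes may carry very large coefficients. Our estimator runs the search with $\kappa=1$ and spends most of the remaining energy measuring the coordinates in $V$. It uses the rest for $O(k)$ compressive measurements of the regions that the search rejected.

As in \cite{SH11}, we consider guarantees that hold with a prescribed probability. Fix $\delta\in(0,1)$. Let $\Err$ be the infimum of those $\Delta$ for which some adaptive procedure achieves $\Pr_\alpha(\|\hat\alpha-\alpha\|_2^2>\Delta)\le\delta$ for every $\alpha$ in the class. Put
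\begin{equation}
L=\log\min\Big\{k,\frac pk\Big\},\qquad R^*=\frac{2(d-1)kL}{\rho\mu^2},
\end{equation}
so that $R/R^*=\lambda/L$.

\begin{theorem}\label{thm:est}
Suppose that $\log p=k^{o(1)}$ and $R/R^*\to\theta\in[0,\infty]$. Then, for each of $\cX^\pm$ and $\cX^+$,
\[
\Err=\begin{cases}
(1+o(1))\,\dfrac{k^2}{R-R^*},&\theta>1,\\[3mm]
\dfrac{kp}{R}\,e^{-(\theta+o(1))L},&\theta<1.
\end{cases}
\]
In both cases $O(k)$ measurements suffice.
\end{theorem}

Above the threshold, not knowing the support costs exactly $R^*$ units of energy, to first order. Below it, the error exceeds $k^2/R$ by a factor of at least $(p/k)^{1-\theta-o(1)}$. Since $\Err$ can only grow when levels are added to $\cT$, the amplitude condition in the corollary of \cite{SH11} has the right order whenever $p\ge k^{1+c}$ for a fixed $c>0$. When $p=k^{1+o(1)}$ it can be weakened by an unbounded factor. When $p\ge k^{2+c}$ the transition is abrupt: at $R^*$ the error falls from about $p/R$ to about $k^2/R$.

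The procedure of \cite{SH11} projects onto one atom at a time. For procedures of that kind, our lower bounds hold with $\rho=1$ even on $\cX^+$ (see Lemma~\ref{lem:graft}). The saving of a factor $d/(d-1)$ for nonnegative signals therefore requires test vectors that combine atoms.

One might hope to obtain error $O(k^2/R)$ with no minimum amplitude by assuming that large coefficients never lie below small ones. Theorem~\ref{thm:partial} shows that this narrowly fails.

\begin{corollary}\label{cor:mono}
Suppose that $\Lambda\le k^{1/4}$. Over the class of all $k$-tree-sparse vectors in which no node has larger amplitude than its parent,
\[
\Err=\Theta\Big(\frac{k^2}{R}\log\log\frac pk\Big),
\]
with constants depending only on $d$ and $\delta$.
\end{corollary}

\section{Discussion/Conclusion}\label{sec:disc}
We have found the energy needed for two relaxations of exact support recovery. In units of $2(d-1)k/(\rho\mu^2)$, it is $\log\log(p/k)$ for finding almost all of the support, and $\log\min\{k,p/k\}$ for estimation at the oracle rate. Neither backtracking nor more general test vectors can improve on these values.

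Some questions remain. For $\Lambda>k^{1/4}$, Corollary~\ref{cor:depth} leaves a gap of up to a factor of four. Theorem~\ref{thm:est} does not cover $\theta=1$. The results are asymptotic, and the error terms in Theorem~\ref{thm:partial} decay very slowly. Finally, our procedures use knowledge of $k$ and $\mu$. The search is efficient, but we have not tried to make the decoder of Lemma~\ref{lem:clean} efficient.

\section{Proofs of Main Results}\label{sec:proof}
We write $\|\cdot\|$ for the Euclidean norm, pass to subsequences freely, and use the bound $\Pr(|w|\ge x)\le e^{-x^2/2}$ for standard Gaussian $w$. We also need three elementary facts.

First, a rooted subtree with $K$ nodes has at most $(d-1)K+1$ boundary nodes, with equality if it contains no leaf of $\cT$. The subtrees below distinct boundary nodes are disjoint.

Second, a boundary node of the $K$-prefix has a depth $j$ with $d^{j-2}\le K\le d^{j+1}$, and the height $H$ of $\cT$ satisfies $p/2\le d^H\le p$. The subtree below such a node therefore has a height $H'$ with
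\begin{equation}\label{eqn:height}
p/(2d^2K)\le d^{H'}\le dp/K .
\end{equation}
In particular, if $K\le k$ then $H'\ge\ell:=\lfloor\log_d(p/(2d^2k))\rfloor$.

Third, suppose that on some index set $\alpha$ has $J$ entries of amplitude $A$ and is otherwise zero. Select the $J$ indices in this set where $|\hat\alpha_i|$ is largest, breaking ties in a fixed order. If $N$ of the nonzero entries are not selected, then
\begin{equation}\label{eqn:pair}
\|\hat\alpha-\alpha\|^2\ge NA^2/2 .
\end{equation}
Indeed, each unselected nonzero entry $i$ can be paired with its own selected zero entry, and the pair contributes at least $(A-|\hat\alpha_i|)^2+\hat\alpha_i^2\ge A^2/2$.

\subsection{The Cost of Noticing a Graft}
Fix a procedure. In both converses we draw a random signal $\alpha$, and then a random vector $z$ called the \emph{graft}. Let $Q$ be the joint law of all variables when the procedure is run on $\alpha$, and let $P$ be the joint law when it is run on $\alpha+z$. The vector $\alpha+z$ is not in the signal class, and we assume nothing about the accuracy of the procedure under $P$.

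Let $\cG$ be generated by the draw of $\alpha$, the internal randomness and the observations. Under $Q$, the observations carry no information about $z$ beyond the draw of $\alpha$. Let $R_0=\sum_i\sum_{u\notin\cS}\phi_{i,u}^2$ be the energy spent outside the support of $\alpha$. With $w_i=y_i-\phi_i^T\alpha$, we have $\log(dQ/dP)=X-Y$, where
\[
X=\tfrac12\textstyle\sum_i(\phi_i^Tz)^2,\qquad Y=\sum_i(\phi_i^Tz)w_i .
\]
Under $Q$ the terms of $Y$ are martingale differences, so $\E_QY=0$ and $\E_QY^2=2\E_QX$.

\begin{lemma}\label{lem:graft}
Given the draw of $\alpha$, let $v$ be uniform on a set of at least $B$ boundary nodes of $\cS$, and let $z$ be supported on the subtree rooted at $v$. Suppose that the entries of $z$ lying $j$ levels below $v$ have $\ell_1$ norm at most $a_j$ and, given $v$, have equal expected amplitudes. Then
\[
\E_Q[X\mid\cG]\le\frac{\Gamma R_0}{2B},\qquad \Gamma=\sum_ja_j^2d^{-j}.
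\]
If the entries of $z$ carry independent uniform signs, or if every test vector has a single nonzero entry, we may take $\Gamma=\max_ja_j^2d^{-j}$.
\end{lemma}

\begin{IEEEproof}
Condition on $\cG$ and $v$. Let $\phi$ be one of the test vectors, and let $\phi^{(j)}$ be its restriction to the $d^j$ nodes lying $j$ levels below $v$. Each such node $u$ has $\E|z_u|\le a_jd^{-j}$. By Cauchy--Schwarz,
\[
\E(z^T\phi^{(j)})^2\le a_j\sum_u(\phi^{(j)}_u)^2\,\E|z_u|\le a_j^2d^{-j}\|\phi^{(j)}\|^2 .
\]
Minkowski's inequality and Cauchy--Schwarz then give $\E(z^T\phi)^2\le\Gamma\sum_j\|\phi^{(j)}\|^2$. In the two special cases the cross terms between levels vanish, so the maximum suffices. Now average over $v$, whose possible subtrees are disjoint and avoid $\cS$, and sum over the test vectors.
\end{IEEEproof}

\subsection{Proof of the Converse in Theorem~\ref{thm:partial}}
We may assume that $\theta<1$. Set
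\begin{gather*}
b=\lceil20\log\Lambda\rceil,\qquad n=\lfloor\ell/(2b^3)\rfloor,\qquad r=nb,\\
J=\lfloor(1-1/b)k/(b^2n)\rfloor,\qquad M=Jn .
\end{gather*}
Then $\log n\sim\log\Lambda$ and $M\sim k/b^2$. Since $n\le\Lambda/b^3$, $\Lambda\le k^{1/4}$ and $d^b\ge\Lambda^{13}$, for large $k$ we have
\begin{equation}\label{eqn:par}
b^2n^4\le M,\qquad b^2n^4d^{-b}=o(1).
\end{equation}

\emph{Step 1: a branching process.} Extend $\cT$ to the infinite $d$-ary tree. A \emph{stalk} is a downward path of $b^2$ nodes, and its first $b$ nodes form its \emph{neck}. Its \emph{sites} are those children of its non-neck nodes that are not on the stalk. There are $s=(d-1)(b^2-b)+1$ sites.

A \emph{family} at $v$ consists of a uniformly random stalk starting at $v$, each of whose sites independently starts a further family with probability $\beta=(1-1/n)/s$. The first stalk has generation $1$. Write $\pi_v$ for the law of this family, $|\ff|$ for the number of stalks in a family $\ff$, and $q_j=\pi_v(|\ff|=j)$.

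The stalks form a Galton--Watson process with offspring mean $1-1/n$ and offspring variance at most $1$. Hence $|\ff|$ has mean $n$ and variance at most $n^3$. There are more than $r$ generations with probability at most $e^{-b}$, and the expected number of stalks beyond generation $r$ is at most $ne^{-b}$.

Call $\ff$ \emph{admissible} if $|\ff|\le bn^2$ and $\ff$ has at most $r$ generations. Since $\E|\ff|^2\le2n^3$, the Markov and Cauchy--Schwarz inequalities show that the size-biased law $|\ff|\pi_v(\ff)/n$ gives mass at most $2/b+\sqrt{2ne^{-b}}=o(1)$ to inadmissible families.

\emph{Step 2: the signal.} The $2J$-prefix has more than $2J$ boundary nodes. Start independent families at $J$ of them. Call the resulting forest $\sF$, its law $\pi$, and its number of stalks $|\sF|$. Reserve the subtrees of $\cT$ below $J$ other boundary nodes for padding. By \eqref{eqn:height}, the reserved subtrees contain at least $k$ nodes in total, and every boundary subtree has height between $\ell$ and $O(\Lambda)$. As $2rb^2\le\ell$, all stalks of generation at most $2r$ lie in $\cT$.

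Call $\sF$ \emph{typical} if $\big||\sF|-M\big|\le M/(2b)$ and at most $M/b$ stalks lie beyond generation $r$. By the Chebyshev and Markov inequalities, this fails with probability at most $4b^2n^2/M+be^{-b}=o(1)$.

Draw $\sF$ from $\pi$ conditioned on being typical. The prefix and the part of $\sF$ inside $\cT$ together have at least $(1-o(1))k$ nodes, and at most
\[
2J+b^2M(1+1/(2b))\le k
\]
nodes. Complete them to a support $\cS$ of exactly $k$ nodes by adding reserved nodes in breadth-first order. Give $\alpha$ amplitude $\mu$ on $\cS$.

\emph{Step 3: the graft.} A site is \emph{eligible} if it starts no family and belongs to a stalk of generation at most $r$. Uniformly over typical forests, the number of eligible sites is $(1+o(1))sM\sim(d-1)k$. Choose one of them, $v$, uniformly. Draw $\ff$ from the size-biased law at $v$, conditioned on being admissible. Then $\ff$ lies in $\cT$. Let $z$ have amplitude $\mu$ on its nodes, and let $\sF'$ be $\sF$ with $\ff$ attached. For $\cX^\pm$, give all entries of $\alpha$ and $z$ independent uniform signs. For $\cX^+$, take them positive.

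Lemma~\ref{lem:graft} applies with $a_j=\mu$ for $j<b$ and $a_j=\mu bn^2$ for $j\ge b$. By \eqref{eqn:par}, $\Gamma\le(\rho+o(1))\mu^2$. Therefore
\begin{equation}\label{eqn:KL}
\mathrm{KL}(Q\|P)=\E_QX\le(1+o(1))\lambda .
\end{equation}

\emph{Step 4: an event that is likely under $Q$.} Call a stalk \emph{found} if $\hS$ contains the last node of its neck or a descendant of that node. The parent of a found stalk is found. A \emph{cut} is a stalk that is not found but has a found parent. Let $N_j(\sF)$ count the cuts of $\sF$ whose family, meaning the cut together with its descendant stalks, has size $j$. Distinct cuts have disjoint families, so
\begin{equation}\label{eqn:mass}
\textstyle\sum_jjN_j(\sF)\le|\sF|\le2M .
\end{equation}
Let $\cA$ be the event that the first stalk of $\ff$ is a cut of $\sF'$ and that
\begin{equation}\label{eqn:few}
N_{|\ff|}(\sF')\le bMq_{|\ff|}/n .
\end{equation}
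We claim that
\begin{equation}\label{eqn:QA}
Q(\cA)\ge\E_Q|\hS\cap\cS|/k-o(1).
\end{equation}
To prove this, condition on $\cG$, and let $N$ be the number of found stalks of $\sF$.

A stalk that is not found has at most $b$ nodes in $\hS$, so $|\hS\cap\cS|\le b^2N+o(k)$. At least $s(N-M/b)-|\sF|$ eligible sites belong to found stalks. Hence $v$ belongs to a found stalk with probability at least $N/M-o(1)\ge|\hS\cap\cS|/k-o(1)$.

Outside the prefix, only $O(k\Lambda)$ nodes belong to $\hS$ or have a descendant in it. The first neck of $\ff$ ends at any given node with probability $O(k^{-1}d^{-b})$. So the first stalk of $\ff$ is found with probability $O(\Lambda d^{-b})=o(1)$.

Next, $|\ff|=j$ has probability at most $2jq_j/n$ for $j\le bn^2$, and probability zero for larger $j$. By \eqref{eqn:par} and \eqref{eqn:mass},
\[
\E_Q\Big[\frac{N_{|\ff|}(\sF)+1}{q_{|\ff|}}\,\Big|\,\cG\Big]\le\frac2n(2M+b^2n^4)\le\frac{6M}n .
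\]
Thus $N_{|\ff|}(\sF)+1\le bMq_{|\ff|}/n$ except with probability $6/b$. If the first stalk of $\ff$ is a cut, then all its ancestors are found, so attaching $\ff$ changes the family of no other cut. In that case $N_{|\ff|}(\sF')=N_{|\ff|}(\sF)+1$. Together, the three estimates prove \eqref{eqn:QA}.

\emph{Step 5: the event is unlikely under $P$.} Since sites are occupied independently,
\[
\pi(\sF')=\pi(\sF)\,\pi_v(\ff)\,\beta/(1-\beta).
\]
As $\beta s\ge1/2$, a given triple $(\sF,v,\ff)$ is drawn with probability at most
\[
2\pi(\sF)\cdot\frac2{sM}\cdot\frac{2|\ff|\pi_v(\ff)}n\le\frac{16|\ff|}{Mn}\,\pi(\sF').
\]
The triple is determined by $\sF'$ together with the first stalk of $\ff$. The support of $\alpha+z$, however, is determined by $\sF'$ and $j=|\ff|$ alone. It consists of the prefix, the part of $\sF'$ inside $\cT$, and enough padding to make $k+b^2j$ nodes. So under $P$, the law of $\hS$ given the triple depends only on $(\sF',j)$. Write $\E_{\sF',j}$ for expectation under this law.

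For fixed $\sF'$, $j$ and $\hS$, at most $N_j=N_j(\sF')$ triples satisfy $\cA$, and none do unless \eqref{eqn:few} holds. Summing over the pairs $(\sF',j)$ that can occur,
\begin{align*}
P(\cA)&\le\sum_{\sF',j}\frac{16j\,\pi(\sF')}{Mn}\,\E_{\sF',j}\Big[N_j\mathbf 1\Big\{N_j\le\frac{bMq_j}n\Big\}\Big]\\
&\le\frac{16b}{n^2}\sum_jjq_j=\frac{16b}n .
\end{align*}

By the data processing inequality,
\[
\mathrm{KL}(Q\|P)\ge Q(\cA)\log\frac1{P(\cA)}-\log2 .
\]
Since $\log(n/(16b))\sim\log\Lambda$, combining this with \eqref{eqn:KL} and \eqref{eqn:QA} gives $\E_Q|\hS\cap\cS|/k\le\theta+o(1)$. Under $Q$ the signal always belongs to the class and has all its nonzero amplitudes equal to $\mu$. This proves the converse. \hfill$\blacksquare$

\subsection{Proof of the Converse in Theorem~\ref{thm:est}}
The hypothesis on $p$ gives $\log\Lambda=o(L)$. Now put $J=\lfloor k/\Lambda^2\rfloor=ke^{-o(L)}$ and $k_0=k-J(\ell+1)\sim k$. On the $k_0$-prefix, let the entries of $\alpha$ be iid $\mathcal N(\mu+k\sigma,\sigma^2)$, where $\sigma^2=k^{5/4}/R$.

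A \emph{branch} is a uniformly random downward path of $\ell+1$ nodes starting at a boundary node of the prefix. Its entries have amplitude $\mu$, except that its last node, the \emph{tip}, has amplitude
\[
A=\max\big\{\mu,\sqrt{d^\ell k/R}\big\}.
\]
Note that $A^2=\Omega(p/R)$. The signs on a branch are independent and uniform for $\cX^\pm$, and positive for $\cX^+$.

Choose $J+1$ boundary nodes uniformly without replacement, and draw an independent branch at each. The first $J$ branches complete $\alpha$, and the last is the graft $z$. Then $\alpha$ belongs to the class with probability $1-o(1)$. Lemma~\ref{lem:graft} applies with $B\sim(d-1)k$ and $\Gamma\le(\rho+d^{-\ell})\mu^2+k/R$. Thus
\begin{equation}\label{eqn:X}
\E_Q[X\mid\cG]\le\lambda'R_0/R,\qquad\lambda'=(1+o(1))\lambda+1 .
\end{equation}

\emph{Step 1: energy is needed outside the support.} Let $\theta<\infty$, and fix $\omega\in[0,1]$ with $\omega\theta<1$. For an error level $\Delta$, define
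\[
G=\{\|\hat\alpha-\alpha\|^2\le\Delta,\ R_0\le\omega R\}\in\cG .
\]
We claim that if $Q(G)$ stays bounded away from zero, then
\begin{equation}\label{eqn:big}
\Delta\ge\frac{kp}R\,e^{-(\omega\theta+o(1))L}.
\end{equation}
Among all nodes lying $\ell$ levels below a boundary node of the prefix, select the $J$ at which $|\hat\alpha_i|$ is largest. Let $\cA$ be the event that $G$ holds and the tip of $z$ is not selected. Under $Q$ and given $\cG$, this tip is selected with probability at most $J/(Bd^\ell)$. So $Q(\cA)\sim Q(G)$.

By \eqref{eqn:X}, $\E_Q[X\mathbf 1_\cA]\le\E_Q[X\mathbf 1_G]\le\omega\lambda'Q(G)$. Also $\E_Q|Y|\le\sqrt{2\lambda'}=o(L)$. Jensen's inequality now gives
\[
P(\cA)\ge Q(\cA)\,e^{-\E_Q[X-Y\mid\cA]}\ge e^{-(\omega\theta+o(1))L}.
\]
On the other hand, \eqref{eqn:pair} shows that on $\cA$ at most $2\Delta/A^2+1$ of the $J+1$ tips are unselected, and the last tip is among them. Under $P$ the branches are exchangeable, and the procedure sees only their sum. Hence
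\[
P(\cA)\le\frac{2\Delta/A^2+1}{J+1}.
\]
It follows that $2\Delta/A^2+1\ge ke^{-(\omega\theta+o(1))L}$. The right side diverges because $L\le\log k$, and \eqref{eqn:big} follows.

\emph{Step 2: that energy is lost to estimation.} Fix $\omega\in[0,1)$ and $\epsilon\in(0,1)$, and put $\Delta_\omega=(1-\epsilon)k^2/((1-\omega)R)$. We claim that
\begin{equation}\label{eqn:trunk}
Q\big(\|\hat\alpha-\alpha\|^2\le\Delta_\omega,\ R_0\ge\omega R\big)\to0 .
\end{equation}
Condition on the branches, the internal randomness and the observations. This fixes $\hat\alpha$, $R_0$ and the test vectors. The entries of $\alpha$ on the prefix are then Gaussian with precision matrix $\sigma^{-2}I+\sum_i\bar\phi_i\bar\phi_i^T$, where $\bar\phi_i$ is the restriction of $\phi_i$ to the prefix. The eigenvalues $\nu_j$ of this matrix are at least $\sigma^{-2}$. If $R_0\ge\omega R$, their sum is at most $(1-\omega+k^{-1/4})R$.

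Among balls of a given radius, a Gaussian law gives the most mass to the one centered at its mean \cite{Anderson}. So the conditional probability of error at most $\Delta_\omega$ is at most $\Pr(\sum_j\xi_j^2/\nu_j\le\Delta_\omega)$, where the $\xi_j$ are iid standard Gaussian. This sum has mean at least
\[
\frac{k_0^2}{\sum_j\nu_j}\ge\frac{(1-o(1))k^2}{(1-\omega)R},
\]
and variance at most $2k\sigma^4=o(k^4/R^2)$. Chebyshev's inequality proves \eqref{eqn:trunk}.

\emph{Step 3: conclusion.} A procedure that guarantees error $\Delta$ has $Q(\|\hat\alpha-\alpha\|^2\le\Delta)\ge1-\delta-o(1)$. If $\theta<1$, apply \eqref{eqn:big} with $\omega=1$. If $\theta=\infty$, apply \eqref{eqn:trunk} with $\omega=0$.

If $1<\theta<\infty$, take $\omega<1/\theta$ and $\Delta=\Delta_\omega$. Then \eqref{eqn:big} fails, because $p/k\ge e^L$, so $Q(G)\to0$. Together with \eqref{eqn:trunk}, this shows that $\Err\ge\Delta_\omega$ for large $k$. Let $\epsilon\downarrow0$ and $\omega\uparrow1/\theta$. \hfill$\blacksquare$

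\subsection{Analysis of the Search}
When the search stops, let $W$ be the set of nodes lying $0,\dots,h-1$ levels below a rejected node. Let $U$ be the set of nodes lying $h$ or more levels below one. If the queue is empty, then $V$, $W$ and $U$ partition $\cT$.

\begin{lemma}\label{lem:search}
Fix $\epsilon$ and $\kappa$, and let $t\to\infty$. For large $k$ the following hold uniformly over the signal class.
\begin{enumerate}
\item[(a)] The search uses at most $4dk$ measurements and energy at most $(\kappa+20\epsilon)Rt/\lambda$. Also $|V|\le(\kappa+4\epsilon)k$ and $|W|\le2d^{h+1}k$.
\item[(b)] With probability $1-o(1)$, either the queue is empty at the end or $|V\cap\cS|>\kappa k$.
\item[(c)] $\E|\cS\cap W|=o(k)$ and $\E|\cS\cap U|\le C_\epsilon k\min\{k,\Lambda\}e^{-t}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The bound on $|V|$ follows from the stopping rule. At most $d|V|\le2dk$ nodes are tested, which bounds $|W|$ and the number of measurements. First looks use energy at most $2dk\epsilon t/\mu^2\le4\epsilon Rt/\lambda$. Rejected nodes lie on the boundary of $V$, so the number of second looks is at most
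\[
(d-1)|V|+\epsilon k+2\le(d-1)(\kappa+6\epsilon)k .
\]
Since $\|g_v\|^2\le\rho_h$, each of them uses energy at most $2(1+\epsilon)^3t/(\rho\mu^2)$. Part (a) follows from the inequality $4\epsilon+(\kappa+6\epsilon)(1+\epsilon)^3\le\kappa+20\epsilon$.

Call a test \emph{faulty} if it accepts a node outside $\cS$, or if it sends a node of $\cS$ to step~2. For $v\notin\cS$ both looks have mean zero. So, given the past, each test is faulty with probability at most $2e^{-\epsilon^2t/8}$, and the expected number of faulty tests is $o(k)$. With probability $1-o(1)$ there are fewer than $\epsilon k$ of them. In that case the third stopping rule is not triggered and $|V\setminus\cS|<3\epsilon k$, which gives (b).

Each node of $\cS\cap W$ lies at or below a rejected node of $\cS$, whose test was faulty. Each such test accounts for at most $d^h$ nodes of $W$. This proves the first part of (c).

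If a node $u\in\cS$ lies at least $h$ levels below $v$, then $|g_v^T\alpha|\ge\rho_h\mu$. Hence $v$ is rejected with probability at most $e^{-t}$. By \eqref{eqn:height}, each $u\in\cS$ has at most $C_\epsilon\min\{k,\Lambda\}$ such nodes $v$ outside the initial prefix. A union bound completes the proof.
\end{IEEEproof}

\emph{Completion of Theorem~\ref{thm:partial} and proof of Corollary~\ref{cor:depth}.} Suppose that $\lambda/T\to\theta>0$. Fix $\kappa<\min\{1,\theta\}$, and choose $\epsilon$ so that $(\kappa+20\epsilon)(1+\epsilon)<\min\{1,\theta\}$. Run the search with $t=(1+\epsilon)T$ and output $\hS=V$. By (a), the budget is respected and $|V|\le k$. By (b) and (c), $\E|V\cap\cS|\ge(\kappa-o(1))k$. This proves achievability in both statements.

The converse in Corollary~\ref{cor:depth} follows from Theorem~\ref{thm:partial} when $\Lambda\le k^{1/4}$. Otherwise, restrict the signals to the largest complete top part of $\cT$ whose size $p'$ satisfies $\log(p'/k)\le k^{1/4}$. Then $\log\log(p'/k)\sim\frac14\log k\ge T/4$, and Theorem~\ref{thm:partial} applies to this smaller tree. \hfill$\blacksquare$

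\subsection{Achievability in Theorem~\ref{thm:est}}
The next lemma combines a model-based restricted isometry \cite{Baraniuk} with a standard penalized least squares argument \cite{BM}.

\begin{lemma}\label{lem:clean}
Let $U$ be any set of at most $N$ nodes, let $E>0$, and put $\psi(u)=u\log(eN/u)$, with $\psi(0)=0$. There are $O(k)$ non-adaptive test vectors of total energy at most $E$, and an estimator, such that every $k$-tree-sparse $\alpha$ satisfies
\[
\E\|\hat\alpha_U-\alpha_U\|^2\le\frac CE\big(N\psi(|\cS\cap U|)+1\big).
\]
\end{lemma}

\begin{IEEEproof}
Let $\Psi$ be an $m\times p$ matrix with iid uniform entries $\pm m^{-1/2}$. For a fixed set of $j<m$ columns, $\|\Psi x\|\ge\|x\|/2$ holds for all $x$ supported there, except with probability $2\cdot24^je^{-cm}$ \cite[Lemma~5.1]{BDDW}. There are at most $2^{dk}$ rooted subtrees of size $k$. So for some $m=O(k)$, there is a $\Psi$ with this property on the union of any two of them. Measure with $\Phi=\sqrt{E/N}\,\Psi$, after setting the columns outside $U$ to zero. The energy used is at most $E$.

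Let $(\hat I,\hat\alpha_U)$ minimize $\|y-\Phi x\|^2+32\psi(|I|)$. Here $I$ ranges over the intersections of $U$ with rooted subtrees of size $k$, and $x$ over vectors supported on $I$. Put $u=|\cS\cap U|$ and $\eta=\Phi(\hat\alpha_U-\alpha_U)$.

Let $Z$ be the squared norm of the projection of the noise $w$ onto the span of the columns in $\cS\cap U$. Let $Z+Z_I$ be the same quantity for the columns in $(\cS\cap U)\cup I$. Then $Z$ and $Z_I$ are chi-squared with at most $u$ and $|I|$ degrees of freedom, respectively. By minimality,
\begin{align*}
\|\eta\|^2&\le2w^T\eta+32\psi(u)-32\psi(|\hat I|)\\
&\le\tfrac12\|\eta\|^2+2Z+32\psi(u)+2Z_{\hat I}-32\psi(|\hat I|).
\end{align*}
We have $x_+\le8e^{x/8}$ and $\E e^{Z_I/4}\le2^{|I|/2}\le e^{\psi(|I|)}$. At most $e^{\psi(j)}$ of the sets $I$ have size $j$, and $\psi$ is increasing on $[0,N]$. Therefore
\[
\sum_{I\ne\emptyset}\E\big(2Z_I-32\psi(|I|)\big)_+\le8\sum_{j=1}^Ne^{-2\psi(j)}\le\frac2N .
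\]
Hence $\E\|\eta\|^2\le68\psi(u)+4/N$. Finally, $\|\hat\alpha_U-\alpha_U\|^2\le4(N/E)\|\eta\|^2$.
\end{IEEEproof}

If $\theta=0$, apply the lemma to all of $\cT$ with $E=R$. The expected error is $O(kp\Lambda/R)=(kp/R)e^{o(L)}$, and Markov's inequality finishes this case.

Otherwise, fix a small $\epsilon$ and run the search with $\kappa=1$. Take $t=(1+\epsilon)L$ if $\theta>1$, and $t=(1-23\epsilon)\lambda$ if $0<\theta<1$. By Lemma~\ref{lem:search}(b), the sets $V$, $W$ and $U$ partition $\cT$ with probability $1-o(1)$. Apply Lemma~\ref{lem:clean} to $W$ with $N=2d^{h+1}k$, and to $U$ with $N=p$, using energy $\epsilon R$ each time. Then measure each coordinate in $V$ once with energy $R_1/|V|$, where
\[
R_1=R\big(1-2\epsilon-(1+20\epsilon)t/\lambda\big)\ge\epsilon R .
\]
The budget is respected, and the total number of measurements is $O(k)$.

The error on $V$ is $|V|/R_1$ times a chi-squared variable with $|V|$ degrees of freedom. It is at most $(1+5\epsilon)^2k^2/R_1$ with probability $1-o(1)$.

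Since $\psi$ is concave and increasing, Lemma~\ref{lem:search}(c) shows that the expected error on $W$ is $o(k^2/R)$. In the same way, the expected error on $U$ is at most
\begin{equation}\label{eqn:U}
\frac{C_\epsilon}R\big(kp\Lambda(\Lambda+t)e^{-t}+1\big)=\frac{kp}Re^{-t+o(L)}.
\end{equation}

If $\theta<1$, the term \eqref{eqn:U} dominates the other two. Markov's inequality, followed by $\epsilon\downarrow0$, gives the claimed bound.

If $\theta>1$ and $L=\Lambda$, then \eqref{eqn:U} is $o(k^2/R)$. If $\theta>1$ and $L=\log k$, then $\E|\cS\cap U|\le C_\epsilon\Lambda k^{-\epsilon}\to0$. So $\cS\cap U$ is empty with probability $1-o(1)$, and on that event the conditional expected error on $U$ is $O(1/(\epsilon R))$. In both cases the total error is at most $(1+6\epsilon)^2k^2/R_1$ with probability $1-o(1)$. Letting $\epsilon\downarrow0$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:mono}}
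Signals whose nonzero amplitudes all equal $\mu$ belong to the class. Choose $\mu$ so that $\lambda=\frac14(1-\delta)\log\Lambda$, with $\rho=1$. Given an estimator, let $\hS$ index its $k$ entries of largest amplitude. By Theorem~\ref{thm:partial} and Markov's inequality, some such signal has $|\hS\cap\cS|<k/2$ with probability greater than $\delta$. By \eqref{eqn:pair}, the error is then at least $k\mu^2/4=\Omega((k^2/R)\log\Lambda)$.

For the upper bound, run the top-down procedure of \cite{SH11}, starting with $V$ equal to the $k$-prefix. Use energy $\gamma^2=R/(6dk)$ for each test and threshold $\sqrt{2\log\Lambda}$, and stop if $|V|$ reaches $3k$. This uses energy at most $R/2$. The expected number of false acceptances is at most $3dk/\Lambda$, so the queue empties with probability $1-o(1)$.

Consider a node $i\in\cS$ with $x=\gamma|\alpha_i|\ge\sqrt{8\log\Lambda}$. Its ancestors have amplitudes at least as large. By \eqref{eqn:height}, the probability that it or one of its ancestors is rejected is $O(\Lambda e^{-x^2/8})$. In this range $x^2\Lambda e^{-x^2/8}\le8\log\Lambda$. Every other node of $\cS$ has $\alpha_i^2\le8\gamma^{-2}\log\Lambda$. Hence the expected squared norm of $\alpha$ on the rejected subtrees is
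\[
O(k\gamma^{-2}\log\Lambda)=O\big((k^2/R)\log\Lambda\big).
\]
Estimate the coordinates outside $V$ by zero. Measuring those in $V$ with the remaining energy adds expected error $O(k^2/R)$. Markov's inequality completes the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Baraniuk} R.~G. Baraniuk, V.~Cevher, M.~F. Duarte, and C.~Hegde, ``Model-based compressive sensing,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, 2010.
\bibitem{SH11} A.~Soni and J.~Haupt, ``Efficient adaptive compressive sensing using sparse hierarchical learned dictionaries,'' in \emph{Proc. Asilomar Conf. on Signals, Systems, and Computers}, 2011, arXiv:1111.6923.
\bibitem{SH14} A.~Soni and J.~Haupt, ``On the fundamental limits of recovering tree sparse vectors from noisy linear measurements,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, 2014, arXiv:1306.4391.
\bibitem{Castro} R.~M. Castro, ``Adaptive sensing performance lower bounds for sparse signal detection and support estimation,'' \emph{Bernoulli}, vol.~20, pp.~2217--2246, 2014.
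\bibitem{Malloy} M.~L. Malloy and R.~D. Nowak, ``Near-optimal adaptive compressed sensing,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, 2014, arXiv:1306.6239.
\bibitem{DS} J.~Haupt, R.~M. Castro, and R.~Nowak, ``Distilled sensing: Adaptive sampling for sparse detection and estimation,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, pp.~6222--6235, 2011.
\bibitem{Feige} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal, ``Computing with noisy information,'' \emph{SIAM J. Comput.}, vol.~23, 1994.
\bibitem{Ndaoud} M.~Ndaoud, ``Interplay of minimax estimation and minimax support recovery under sparsity,'' in \emph{Proc. Algorithmic Learning Theory}, 2019, arXiv:1810.05478.
\bibitem{ACD} E.~Arias-Castro, E.~J. Cand\`es, and M.~A. Davenport, ``On the fundamental limits of adaptive sensing,'' \emph{IEEE Trans. Inform. Theory}, vol.~59, 2013, arXiv:1111.4646.
\bibitem{Wei} D.~Wei and A.~O. Hero, ``Performance guarantees for adaptive estimation of sparse signals,'' arXiv:1311.6360, 2013.
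\bibitem{CT} R.~M. Castro and E.~T\'anczos, ``Adaptive compressed sensing for support recovery of structured sparse sets,'' arXiv:1410.4593, 2014.
\bibitem{LPP} R.~Lyons, R.~Pemantle, and Y.~Peres, ``Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes,'' \emph{Ann. Probab.}, vol.~23, 1995.
\bibitem{Aldous} D.~Aldous, ``Asymptotic fringe distributions for general families of random trees,'' \emph{Ann. Appl. Probab.}, vol.~1, 1991.
\bibitem{Maze} E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason, and O.~Zeitouni, ``Searching for a trail of evidence in a maze,'' \emph{Ann. Statist.}, vol.~36, 2008.
\bibitem{Anderson} T.~W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, 1955.
\bibitem{BM} L.~Birg\'e and P.~Massart, ``Gaussian model selection,'' \emph{J. Eur. Math. Soc.}, vol.~3, 2001.
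\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol.~28, 2008.
\end{thebibliography}

\end{document}
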